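# Competitively Computing Associative Aggregations on Many Sliding Windows

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare online aggregation over many windows on one sequence with the best offline plan for the same windows. The cost is the number of operator applications, and neither side inspects the data. If the operator is idempotent and the windows arrive in the order of their right margins, a greedy algorithm is 5-competitive, however many windows there are. If $k$ windows slide independently, no ratio independent of $k$ is possible. The optimal ratio for set union is then $\Theta(\log\alpha(k))$, where $\alpha$ is the inverse Ackermann function. When only associativity may be used, it lies between $\Omega(\log\alpha(k)/\log\log\alpha(k))$ and $O(\log\alpha(k))$. The upper bounds are deterministic, and the lower bounds hold for randomized algorithms.

*Keywords:* sliding window, competitive analysis, range query, inverse Ackermann function

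## 1. Introduction

*Problem Statement.* Let $\oplus$ be an associative operator and let $a_1,a_2,\dots$ be elements of its domain. A *window* is an interval $w=[\ell,r)=\{\ell,\dots,r-1\}$ with *margins* $1\le\ell<r$. Its *aggregate* is $a_\ell\oplus\dots\oplus a_{r-1}$. We want to solve the following problem with few applications of $\oplus$.

**Input:** A finite sequence $\bar w$ of windows, revealed one at a time.

**Output:** The aggregate of each window, before the next window is revealed.

Basin, Klaedtke, and Zălinescu [4] treat one sliding window, that is, neither margin ever decreases. Their greedy algorithm loses nothing by being ignorant of future windows. Monitors and stream processors, however, serve many windows on the same data. We ask what ignorance of the future costs there.

We consider two kinds of input. The sequence $\bar w$ is *in order* if its right margins never decrease, as when all windows end at the newest element of a stream. The left margins are unrestricted. The sequence is *$k$-sliding* if each window carries one of $k$ labels and neither margin decreases among windows with the same label.

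As in [4], algorithms do not look at the data. An algorithm thus builds a *circuit*, with one input for each position and one binary gate for each application of $\oplus$. The *support* of a node is the set of inputs from which it can be reached. There are two offline optima.

- $\mathrm{opt}(\bar w)$ is the least number of gates when only associativity is used. Each window $[\ell,r)$ needs a node that evaluates to the word $a_\ell\cdots a_{r-1}$.
- $\mathrm{opt}_\cup(\bar w)$ is the least number of gates when commutativity and idempotence ($x\oplus x=x$) are also available, as for set union. Each window $w$ only needs a node with support $w$.

Clearly $\mathrm{opt}_\cup\le\mathrm{opt}$. An online algorithm is *$c$-competitive* against one of these optima if its expected number of gates is always at most $c$ times that optimum.

*Example.* Request $[1,3)$, $[2,4)$, and $[1,5)$, and then either $[2,5)$ or $[3,5)$. Both sequences are in order and 2-sliding. Four gates suffice offline, since we can obtain $[1,5)$ as $a_1\oplus((a_2\oplus a_3)\oplus a_4)$ in the first case and as $(a_1\oplus a_2)\oplus(a_3\oplus a_4)$ in the second. An online algorithm already needs four gates for the first three windows, and with four gates it cannot have prepared both continuations. Exact optimality is therefore lost with two sliding windows.

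*Overview.* Sections 2 and 3 present two algorithms and prove them correct. Section 4 bounds their cost. The first algorithm requires an idempotent operator and an in-order input, and it is 5-competitive against $\mathrm{opt}_\cup$ (Theorem 4). The second uses only associativity, and it is $O(\log\alpha(k))$-competitive against $\mathrm{opt}_\cup$ on $k$-sliding inputs (Theorem 7). Section 5 shows that the latter ratio is optimal up to a constant factor against $\mathrm{opt}_\cup$, and up to a factor $O(\log\log\alpha(k))$ against $\mathrm{opt}$ (Theorem 12). Section 6 discusses consequences for range queries, earlier work, and what remains open.

## 2. Algorithms

Logarithms are binary, and $F^{(t)}$ is the $t$-fold iterate of $F$. We define
$$A_0(x)=x+1,\qquad A_{i+1}(x)=A_i^{(x+1)}(x),\qquad \alpha(k)=\min\{i\ge2\mid A_i(1)\ge k\}.$$
For $x\ge1$, these functions are monotone in $i$ and $x$. Moreover, $A_i(1)\ge2^i$, and $A_i(x)\ge x^2$ for $i\ge2$.

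*The greedy algorithm.* For each position $i$ we keep a pointer $p(i)>i$ and the aggregate $v(i)$ of $[i,p(i))$. Initially $p(i)=i+1$ and $v(i)=a_i$. We cover a window from left to right, always continuing with the stored interval that reaches furthest. We then combine the chosen intervals from right to left and keep the intermediate results.

```
fun cover s r =
  if p(s) < r then
    let s' = any i with s < i ≤ p(s) that maximizes p(i)
    in  cover s' r;  v(s) := v(s) ⊕ v(s');  p(s) := r

fun greedy [ℓ,r) = cover ℓ r; v(ℓ)
```

*The layered algorithm.* This algorithm cuts a window into $O(\alpha(k))$ standard pieces and combines them along a fixed tree of depth $O(\log\alpha(k))$. The pieces are aligned so that any sharing available to an offline circuit also shows up among these trees.

All computed aggregates are kept in a table indexed by intervals. For stored intervals $I$ and $J$, where $J$ starts at the right margin of $I$, the call `join I J` stores and returns $I\cup J$. It applies $\oplus$ only if both are nonempty and $I\cup J$ is not yet stored. A *dyadic* interval has the form $[x2^h,(x+1)2^h)$. The function `dyadic` builds such an interval by recursively joining its halves, and it does nothing on the empty interval.

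Fix $k\ge2$ and put $\lambda=\lceil\log\alpha(k)\rceil$, $\Lambda=2^\lambda$, and $b=\lceil\log k\rceil$. Then $1\le\lambda\le b$. We write $\lfloor x\rfloor_h$ and $\lceil x\rceil_h$ for $x$ rounded down and up to a multiple of $2^h$. The *height* of $w=[\ell,r)$ is the largest $y\le b$ with $\lceil\ell\rceil_y\le r$. With $z=\min\{y,\lambda\}$, we cut $w$ at
$$\ell\le\lceil\ell\rceil_z\le\lceil\ell\rceil_y\le\lfloor r\rfloor_y\le\lfloor r\rfloor_z\le r.$$
The five parts are the left *rim*, the left *flank*, the *middle*, the right flank, and the right rim. A window that is already stored is answered at once. Otherwise we build its parts as follows and join them.

Each rim is joined from at most $\lambda$ dyadic intervals.

The middle is empty unless $y=b$, so it consists of dyadic *blocks* of length $2^b$. We treat it by the two-stacks method (see [14]). Each label has two numbers $c\le c'$, initially $0$. Let $[x,x')$ be a nonempty middle. If $x\ge c$, we set $c:=c':=x'$ and build $[x,c)$ by prepending one block at a time. If $x<c$, we extend $[c,c')$ to $[c,x')$ by appending one block at a time, set $c':=x'$, and join $[x,c)$ with $[c,x')$.

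The flanks are empty if $y<\lambda$, so let $y\ge\lambda$. The sets $G_i=\{A_i^{(t)}(\lambda)\mid t\ge0\}$ satisfy $G_0\supseteq G_1\supseteq\cdots$. Let $y_i$ be the largest element of $G_i$ that is at most $y$. Then $y=y_0\ge y_1\ge\dots\ge y_\Lambda=\lambda$, because $A_\Lambda(\lambda)\ge k>b$. For $0\le i<j\le\Lambda$, let
$$R_{i,j}(w)=\big[\lfloor r\rfloor_{y_i},\lfloor r\rfloor_{y_j}\big)\qquad\text{and}\qquad R'_{i,j}(w)=\big[\lceil\ell\rceil_{y_j},\lceil\ell\rceil_{y_i}\big).$$
The right flank is $R_{0,\Lambda}(w)$. We build it by `flank 0 Λ`.

```
fun basic i γ t x =
  if t = 0 then ∅
  else let γ' = A_i^(t-1)(γ)
           x' = ⌊x⌋_γ'
           I  = if i = 0 then dyadic [⌊x⌋_(γ'+1), x')
                         else basic (i-1) γ' (γ'+1) x'
       in  join I (basic i γ (t-1) x)

fun flank i j =
  if j = i+1 then basic i y_j t ⌊r⌋_(y_j)   where A_i^(t)(y_j) = y_i
  else join (flank i ((i+j)/2)) (flank ((i+j)/2) j)
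```

The left flank $R'_{0,\Lambda}(w)$ is built by the mirror image of this code.

## 3. Correctness

For a call `greedy [ℓ,r)`, let $\ell=s_1<\dots<s_t$ be the positions on which `cover` is called. Let $p_j=p(s_j)$ be their pointers before the call, and let $p_0=\ell$. All the $s_j$ are chosen before any pointer changes, and the call applies $\oplus$ exactly $t-1$ times.

**Lemma 1.** *On an in-order input, the call terminates with $p_t=r$, and the pointers before the call satisfy the following.*

- *(G1) If $0\le j<t$ and $\ell\le i\le p_j$, then $p(i)\le p_{j+1}$.*
- *(G2) If $1\le j<t$, then $p_{j-1}<s_{j+1}\le p_j<p_{j+1}$.*

*Proof.* Every pointer $p(i)$ is $i+1$ or an earlier right margin, so $p(i)\le r$ for $i<r$. Since $p_j$ is a candidate for $s_{j+1}$, we have $p_{j+1}\ge p(p_j)>p_j$. Hence the call terminates with $p_t=r$.

For $j=0$, (G1) is trivial. Let $j\ge1$. By induction, positions from $\ell$ to $p_{j-1}$ have pointers at most $p_j<p_{j+1}$. This gives $s_{j+1}>p_{j-1}$. The remaining positions up to $p_j$ are candidates for $s_{j+1}$, since $s_j\le p_{j-1}$. This gives (G1). ∎

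**Lemma 2.** *Suppose that $0\le t\le\gamma+1$, that $2^\gamma$ divides $x$, and that $P=\big[\lfloor x\rfloor_{A_i^{(t)}(\gamma)},x\big)$ lies in a window. Then `basic i γ t x` builds $P$. Its recursive calls satisfy the same assumptions, with no larger $i$ and no smaller $\gamma$.*

*Proof.* We use lexicographic induction on $(i,t)$. For $t=0$, the interval $P$ is empty. Otherwise $P$ is the concatenation of $[\lfloor x\rfloor_{A_i(\gamma')},x')$ and $[x',x)$. The second interval is built by `basic i γ (t-1) x`. If $i=0$, the first is empty or dyadic. If $i>0$, it is built by `basic (i-1) γ' (γ'+1) x'`, because $A_i(\gamma')=A_{i-1}^{(\gamma'+1)}(\gamma')$. ∎

**Theorem 3.** *The greedy algorithm is correct on in-order inputs for every associative and idempotent operator. The layered algorithm is correct on $k$-sliding inputs for every associative operator.*

*Proof.* The greedy algorithm combines $[s_j,p_j)$ with $[s_{j+1},r)$, where $s_j<s_{j+1}\le p_j$. If these intervals overlap, the aggregate of the overlap occurs twice in succession, and idempotence removes one occurrence.

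In `flank i (i+1)`, both $y_i$ and $y_{i+1}$ belong to $G_i$, so the required $t$ exists. We have $t\le y_{i+1}$, since $A_{i+1}(y_{i+1})>y$. Lemma 2 and induction on $j-i$ show that `flank i j` builds $R_{i,j}(w)$. Finally, consider a middle $[x,x')$ with $x<c$. The margins of the middles of one label never decrease. Hence $x'\ge c'$, and $[x,c)$ was stored when $c$ was set. ∎

## 4. Complexity

Fix an input $\bar w$ and a circuit with $\mathrm{opt}_\cup=\mathrm{opt}_\cup(\bar w)$ gates for it. Let $m$ be the number of distinct windows of size at least 2, and let $U$ be their union. Each such window needs its own gate, and each position in $U$ is an operand of some gate. Thus
$$m\le\mathrm{opt}_\cup\qquad\text{and}\qquad|U|\le2\,\mathrm{opt}_\cup.\tag{1}$$
For a node $g$, we write $\min g$ and $\max g$ for the extreme elements of its support. Supports need not be intervals.

**Theorem 4.** *On every in-order input, the greedy algorithm applies $\oplus$ at most $5\,\mathrm{opt}_\cup$ times.*

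*Proof.* While the greedy algorithm runs, we associate with each node $g$ of the optimal circuit its *frontier*
$$f(g)=\min\{i\ge\min g\mid p(i)>\max g\}.$$
We have $f(g)\le\max g$. Frontiers never increase, since pointers never decrease. More precisely, a call with $r>\max g$ changes $f(g)$ to
$$\min\{f(g),\sigma(g)\},\qquad\text{where }\sigma(g)=\min\{s_j\mid s_j\ge\min g\}\tag{2}$$
and $\min\emptyset=\infty$. If $g'$ is an operand of $g$, then $\sigma(g)\le\sigma(g')$.

Consider a call on $w=[\ell,r)$ and an index $1\le j\le t-2$. Take a path from the input $s_j$ to a node with support $w$, and look at the frontiers before the call. The frontier of the input is $s_j<p_j$. By (G1), the frontier of the last node exceeds $p_{t-2}\ge p_j$. The path therefore has consecutive nodes $g',g$ with
$$f(g')<p_j\le f(g).$$
Both supports contain $s_j$ and lie in $w$. We charge $j$ to the gate $g$. Note that $\max g'<\max g$, since equal maxima would imply $f(g)\le f(g')$. Hence $g$ determines the operand $g'$. There are two kinds of charges.

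(a) Suppose that $f(g')\ge s_j$. Then $\sigma(g)\le\sigma(g')\le s_j\le f(g')$. By (2), we have $f(g)\le f(g')$ after the call. All later calls also have $r>\max g$, so by (2) they preserve this inequality. Thus $g$ receives charges of this kind in at most one call. For each of them, $f(g')\in[s_j,p_j)$.

(b) Suppose that $f(g')<s_j$. Then $\ell\le f(g')\le p_{j-1}$, and (G1) yields
$$\max g'<p(f(g'))\le p_j\le f(g).$$
After the call, $f(g)\le s_j\le\max g'$, and this remains true. Thus $g$ also receives charges of this kind in at most one call. For each of them, $\max g'\in[s_j,p_j)$.

By (G2), no position lies in three of the intervals $[s_j,p_j)$ of one call. So each gate is charged at most four times. This pays for all but one application of $\oplus$ in each call with $t\ge2$.

It remains to count these calls. A window of size 1 has $t=1$. So does a repeated window, since $p(\ell)=r$ still holds. There are therefore at most $m\le\mathrm{opt}_\cup$ calls with $t\ge2$. ∎

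We turn to the layered algorithm. The *hull* of a node $g$ is the interval $H_g=\{\min g,\dots,\max g\}$. The *marks* of a gate are the minima and maxima of its two operands, so there are at most four. The next lemma holds for every circuit.

**Lemma 5.** *Suppose that a circuit has a node whose support is a window $w$ with $|w|\ge2$. For every nonempty interval $J\subseteq w$, some gate $g$ satisfies $J\subseteq H_g\subseteq w$ and has a mark in $J$.*

*Proof.* Take a path from an input $z\in J$ to the node with support $w$. Let $g$ be the first gate on it whose hull contains $J$, and let $g'$ be the preceding node. If $g'$ is the input, then $z$ is a mark. Otherwise $H_{g'}$ contains $z$ but not all of $J$, so $\min g'$ or $\max g'$ lies in $J$. ∎

The pieces of a flank do not change when the window shrinks around them.

**Lemma 6.** *If $J=R_{i,j}(w)$ is nonempty and $H$ is an interval with $J\subseteq H\subseteq w$, then $R_{i,j}(H)$ is defined and equals $J$. The same holds for $R'_{i,j}$.*

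*Proof.* Let $w=[\ell,r)$ and $H=[\ell',r')$ have heights $y$ and $y'$. Since $\ell'\le\lfloor r\rfloor_{y_i}\le r'$, we have $y'\ge y_i\ge\lambda$. Since $H\subseteq w$, we have $y'\le y$. Hence $y'_i=y_i$ and $y'_j=y_j$. Moreover, $\lfloor r\rfloor_{y_j}\le r'\le r$ implies $\lfloor r'\rfloor_h=\lfloor r\rfloor_h$ for all $h\ge y_j$. The claim for $R'_{i,j}$ is symmetric. ∎

**Theorem 7.** *On every $k$-sliding input, with $k\ge2$, the layered algorithm applies $\oplus$ at most $(14\lceil\log\alpha(k)\rceil+25)\,\mathrm{opt}_\cup$ times.*

*Proof.* Each application stores a new interval contained in $U$. We count these intervals by their origin.

There are at most $|U|$ dyadic intervals of size at least 2 in $U$. Each label prepends a given block at most once and appends it at most once. This accounts for at most $2k|U|/2^b\le2|U|$ applications.

A window needs at most one further application for its middle. It is then assembled from at most $2\lambda$ dyadic intervals, two flanks, and the middle. This accounts for at most $(2\lambda+3)m$ applications.

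By Lemma 2, a nonempty interval built by `basic i γ t x` has $0\le i<\Lambda$, $\gamma\ge\lambda$, and $1\le t\le\gamma+1$. It contains the dyadic interval $[x-2^\gamma,x)$, which leaves at most $|U|/2^\gamma$ choices for $x$. For both flanks together, the number of these intervals is at most
$$2\Lambda\sum_{\gamma\ge\lambda}\frac{(\gamma+1)|U|}{2^\gamma}=(4\lambda+8)|U|.$$

Finally, let $J$ be a nonempty interval $R_{i,j}(w)$ or $R'_{i,j}(w)$ produced by the `join` in `flank`. We charge $J$ to a gate $g$ and a mark $z$ given by Lemma 5. By Lemma 6, $J$ is $R_{i,j}(H_g)$ or $R'_{i,j}(H_g)$. The recursion of `flank` performs joins at $\lambda$ depths, and the intervals of $H_g$ at one depth are pairwise disjoint. So at most $\lambda$ intervals are charged to $(g,z)$, and at most $4\lambda\,\mathrm{opt}_\cup$ are charged altogether.

The total is at most $(4\lambda+11)|U|+(2\lambda+3)m+4\lambda\,\mathrm{opt}_\cup$. The claim follows from (1). ∎

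## 5. Optimality

Our lower bound uses windows that are paths in a network of intervals. The paths are revealed one layer at a time. An offline circuit builds whole paths in advance and obtains most windows from them with one gate. An online algorithm cannot predict how the paths continue, and this forces it to work at every time scale.

Let $d\ge1$ be a power of two and let $h\ge1$. We put $B=4d$, $L=B^h$, and $M=L^2$.

*The network.* We define directed graphs $\mathcal N(i,j)$ whose vertices are ordered from left to right and lie in *layers* $0,\dots,i$. The vertices of layer 0 are the *sources*, and the layer of an edge is that of its tail.

- $\mathcal N(0,j)$ is a single source.
- For $i\ge1$, $\mathcal N(i,0)$ consists of $M$ isolated sources.
- For $i\ge1$, let $s$ be the number of sources of $\mathcal N(i,j)$. To obtain $\mathcal N(i,j+1)$, start with $\mathcal N(i-1,s)$, called the *top*. Immediately before each source $u$ of the top, insert a *copy* of $\mathcal N(i,j)$, and draw a *new edge* from each source of this copy to $u$. Then increase the layers in the top by one.

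Edges lead to the right and into the next layer. For $i\ge1$, induction gives the following facts. There are at least $M$ sources, each with $j$ out-edges. Every other vertex has at least $M$ in-edges. Every vertex in the layers $1,\dots,i-1$ has as many out-edges as in-edges.

We number the vertices $1,2,\dots$ from left to right, and we regard an edge or a path from $u$ to $v$ also as the interval $[u,v)$. Out-edges of a vertex are ordered by their heads, and in-edges by their tails. The *successor* $e^+$ of an edge $e$ is the next out-edge of its tail, if there is one. Let $K(e)$ be the union of all paths through $e$. An interval $H$ *fits* $e$ if $e\subseteq H\subseteq K(e)$.

**Lemma 8.** *Let $e$ and $f$ be edges of $\mathcal N(i,j)$.*

- *(N1) If $e$ precedes $f$ among the out-edges of a vertex, then every path through $e$ ends before the head of $f$.*
- *(N2) If $e$ precedes $f$ among the in-edges of a vertex, then every path through $f$ starts after the tail of $e$.*
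- *(N3) If $e\ne f$, $e\subseteq K(f)$, and $f\subseteq K(e)$, then $e$ and $f$ are disjoint and lie in different layers. In particular, this holds for distinct edges that are fitted by the same interval.*
- *(N4) Suppose that $e$ and $f$ lie in the same layer, and that a path through $e$ and a path through $f$ end at the same vertex. Then either neither edge has a successor, or $e^+$ and $f^+$ exist and have the same head.*

*Proof.* We follow the recursive definition. The base cases have no edges. In $\mathcal N(i,j+1)$, a path through an edge of a copy stays in that copy. A path through any other edge ends in the top.

(N1) If both edges belong to one copy or both to the top, we use the induction hypothesis. Otherwise $e$ belongs to a copy and $f$ is new, and the whole copy precedes the head of $f$.

(N2) Within a copy, we use the induction hypothesis. If both edges are new, a path through $f$ starts at the tail of $f$. If both belong to the top, the first top vertex $u$ on a path through $f$ comes after the tail of $e$, by induction. So does a copy inserted immediately before $u$.

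(N3) If one edge belongs to a copy, then both endpoints of the other lie in that copy, and the induction hypothesis applies. It also applies if both edges belong to the top, because the insertions do not extend $K(e)$ or $K(f)$ to further top vertices. For a new edge $e$, the interval $K(e)$ starts at the tail of $e$. Two new edges would therefore have the same tail and be equal. If $e$ is new and $f$ belongs to the top, their layers differ. They are disjoint because the head of $e$ is the first top vertex after the tail of $e$.

(N4) The edges are both new, both in the top, or both in one copy. New edges have no successors. In the top, we use the induction hypothesis. In a copy, it settles the case where the edges have successors within the copy. Otherwise neither has one there. If their layer is 0, both get new edges with the same head as successors. If not, neither gets a successor. ∎

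From now on we work in $\mathcal N(L,M)$. Let $n$ be its number of vertices. Each of the layers $0,\dots,L-1$ has the same number $N$ of edges. Every layer has at most $N/M$ vertices, so $n\le(L+1)N/M\le2N/L$.

**Lemma 9.** *We have $n\le A_{2L+3}(1)$ and $NL\le A_{2L+4}(1)$.*

*Proof.* We show by induction on $i$ that $\mathcal N(i,j)$ has at most $A_{2i+2}(x)$ vertices whenever $x\ge\max\{j,M\}$. This is clear for $i=0$. For $i\ge1$, let $A=A_{2i}$ and let $x_j$ be the number of vertices of $\mathcal N(i,j)$. The top of $\mathcal N(i,j+1)$ has at most $A(x_j)$ vertices. Hence
$$x_{j+1}\le A(x_j)(1+x_j)\le A(x_j)^2\le A(A(x_j)).$$
Since $x_0=M$, we get $x_j\le A^{(2x)}(x)\le A_{2i+1}^{(2)}(x)\le A_{2i+2}(x)$.

Now $M\le A_{2L+2}(1)$ gives $n\le A_{2L+2}^{(2)}(1)=A_{2L+3}(1)$. There are no parallel edges, so $NL\le n^2\le A_{2L+3}(n)\le A_{2L+4}(1)$. ∎

*The windows.* Let $u$ be a vertex in one of the layers $1,\dots,L-1$, with $D_u\ge M$ in-edges. We number its in-edges and its out-edges $0,\dots,D_u-1$ in their order. We choose its *offset* $\delta_u\in\{0,\dots,D_u-1\}$ uniformly at random, independently for each $u$.

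For $q=\sum_iq_i2^i$ in binary, let $\varphi(q)=\sum_iq_i2^{-i-1}$. A layer $q$ with $0<q<L$ is *switched at* $\theta\in[0,1)$ if $d$ divides $q$ and $\varphi(q/d)\le\theta$. *Routing* $\theta$ continues in-edge $i$ of $u$ with out-edge $i+\delta_u+1$ if the layer of $u$ is switched at $\theta$, and with out-edge $i+\delta_u$ otherwise, both modulo $D_u$. Each routing partitions the edges into $N$ paths $e_0\cdots e_{L-1}$.

The input $\bar w$ consists of *rounds* $q=0,\dots,L-1$. In round $q$, for each path $e_0\cdots e_{L-1}$ of routing $\varphi(q)$, we request the window
$$e_0\cdots e_{q-1}\,e_q^+.$$
If $e_q$ has no successor, we use the first out-edge of its tail instead. Within a round, the requests follow a fixed order of the edges $e_0$. The rounds up to $q$ then depend only on the offsets in the layers up to $q$.

We use the following result of Yao [17] and of Alon and Schieber [2]. Any $m$ windows on $n$ positions can be computed with $O((m+n)\alpha(n))$ gates, using associativity only.

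**Lemma 10.** *For all offsets, $\mathrm{opt}_\cup(\bar w)=O(NL)$. If $d\ge\log L$, then also $\mathrm{opt}(\bar w)=O(NL)$. The implied constants are absolute.*

*Proof.* A *connector* is an interval $[z,u)$, where $z$ is the end of a path through some edge $e$ and $u$ is the head of $e^+$. By (N1), $z<u$. By (N4), $z$ and the layer of $e$ determine $u$, so there are at most $Ln$ connectors.

We first compute all connectors and the first out-edge of every vertex. Lemma 9 gives $\alpha(n)=O(L)$, so this takes $O(L^2n)=O(NL)$ gates. Each remaining edge $e^+$ is the concatenation of $e$ and a connector, and it takes one more gate.

Suppose that the paths of all routings are available. If $e_q$ has a successor, the window $e_0\cdots e_{q-1}e_q^+$ is, as an interval, the concatenation of $e_0\cdots e_{L-1}$ and a connector. At most $N/M$ other windows occur in each round, and we build them from their edges. Altogether the windows take at most $2NL$ gates. So far we have used associativity only.

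It remains to compute the paths. As $\theta$ grows from 0, the routing changes fewer than $L/d$ times, each time in one layer.

For the bound on $\mathrm{opt}$, we keep the $N$ subpaths of the current routing over each dyadic range of layers. This initially takes fewer than $NL$ gates. A change affects at most $\log L$ ranges, and each is rebuilt from its halves with $N$ gates. For $d\ge\log L$, the total is at most $2NL$.

For the bound on $\mathrm{opt}_\cup$, we build routing 0 from the edges. Consider a change, and a new path $P$ that passes through a vertex $u$ of the changed layer by in-edge $i$ and out-edge $o$. Suppose that $i<D_u-1$ and $o>0$.

- The old path $Y$ through in-edge $i$ agrees with $P$ up to $u$ and leaves by out-edge $o-1$. By (N1), it ends before $P$ does.
- The old path $Z$ through out-edge $o$ agrees with $P$ from $u$ on and enters by in-edge $i+1$. By (N2), it starts after $P$ does.

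Hence $P=Y\cup Z$ as intervals, and one gate suffices. We build the at most $2N/M$ remaining paths from their edges. A change thus takes at most $2N$ gates, and the total is again $O(NL)$. ∎

**Lemma 11.** *Every online algorithm that produces a node with support $w$ for each requested window $w$ uses at least $NLh/20$ gates on $\bar w$ in expectation.*

*Proof.* By conditioning on its random choices, we may assume that the algorithm is deterministic. Gates created before the first request count as created in round 0.

A *period* is an interval $C=[c,c+B^j)\subseteq[0,L)$ such that $B^j$ divides $c$. For $j<h$, let $c_0$ be the start of its *parent*, the period of length $B^{j+1}$ that contains $C$. We call $C$ *late* if it lies in the second half of its parent, that is, if $c-c_0\ge2d|C|$. There are at most $L$ late periods, and their lengths sum to $Lh/2$. For a late period $C$, a *$C$-segment* is the edge sequence $e_{c_0}\cdots e_{c-1}$ of a path of some routing $\varphi(q)$ with $q\in C$.

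We claim that there are $N|C|$ distinct $C$-segments. One routing contributes $N$ of them. For distinct $q,q'\in C$, the numbers $\varphi(q)$ and $\varphi(q')$ differ by at least $1/|C|$. Let $x$ range over the integers with $|C|\le x-c_0/d<2|C|$. They form a dyadic interval, so the values $\varphi(x)$ form a progression of $|C|$ points in $[0,1)$ with difference $1/|C|$. Hence one of the layers $dx$ is switched at exactly one of $\varphi(q)$ and $\varphi(q')$. The two routings continue every edge entering this layer differently. Since $c_0<dx<c$, they share no $C$-segment. This proves the claim.

There are thus $NLh/2$ pairs $(C,S)$ of a late period $C$ and a $C$-segment $S$. We charge them to the algorithm's gates. The segment $S$ is a subpath of a window $w$ requested in some round $q\in C$. Lemma 5, applied to the circuit at the end of that round, gives a gate $g$ with $S\subseteq H_g\subseteq w$ and a mark $z\in S$. We charge $(C,S)$ to $g$. Let $\tau\le q$ be the round in which $g$ was created.

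The hull $H_g$ fits every edge of $S$. By (N3), $g$ and $C$ therefore determine $S$. Also by (N3), $H_g$ fits only one edge that contains $z$. Its layer $x$ is thus determined by $g$ and $z$, and $c_0\le x<c$. We distinguish two cases.

(a) Suppose that $\tau\ge c-1$. Then some $\tau'\in\{\tau,\tau+1\}$ lies in $C$. Since the parent of $C$ contains $x$, the period $C$ is the largest one that contains $\tau'$ but not $x$. There are four choices for $z$ and two for $\tau'$, so $g$ receives at most eight such charges.

(b) Suppose that $\tau<c-1$. The last two edges of $S$ show that $g$ is *lucky* in the following sense. For some vertex $u$ in a layer greater than $\tau$, the hull $H_g$ fits an in-edge $i$ and an out-edge $o$ of $u$ with $o-i\equiv\delta_u$ or $o-i\equiv\delta_u+1\pmod{D_u}$.

Condition on the offsets in the layers up to $\tau$. This fixes the gates created in round $\tau$. By (N3), each of their hulls fits at most one pair of an in-edge and an out-edge meeting in a given later layer. The offset at which they meet is still uniformly distributed. So each of these gates is lucky with probability at most $2L/M=2/L$. A lucky gate receives at most one charge per late period, hence at most $L$ charges. The expected number of charges of this kind is therefore at most twice the expected number of gates.

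Together, the two cases show that $NLh/2$ is at most ten times the expected number of gates. ∎

**Theorem 12.** *There is a constant $\varepsilon>0$ such that the following holds for all sufficiently large $k$. On $k$-sliding inputs, every randomized online algorithm has competitive ratio at least*
$$\varepsilon\log\alpha(k)\ \text{ against }\mathrm{opt}_\cup\qquad\text{and}\qquad\varepsilon\,\frac{\log\alpha(k)}{\log\log\alpha(k)}\ \text{ against }\mathrm{opt},$$
*even if it may use commutativity and idempotence.*

*Proof.* Let $L_0=\lfloor(\alpha(k)-5)/2\rfloor$. For the first bound, take $d=1$. For the second, take the least power of two $d\ge\log L_0$. In both cases let $h=\lfloor\log L_0/\log(4d)\rfloor$, so that $L\le L_0$.

By Lemma 9, $\bar w$ consists of $NL\le A_{2L+4}(1)<k$ windows. Giving each its own label makes $\bar w$ $k$-sliding. By Lemma 11, some fixed offsets force an expected cost of at least $NLh/20$. By Lemma 10, the ratio is $\Omega(h)$. ∎

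The bounds persist on arbitrarily long inputs, so an additive term depending on $k$ does not help. To see this, place many networks side by side with independent offsets, and let each label make one request in each network in turn. The offline costs add up. So do the charges, since a hull fits edges of at most one network.

## 6. Applications and Related Work

Theorem 4 covers any number of queries on the most recent part of a stream, with window sizes that may change at will. Suitable operators include set union, greatest common divisors, and merging Bloom filters or HyperLogLog sketches. Windows that lag behind the stream by different delays, as in the monitoring of metric temporal formulas, need not be in order. They fall under Theorem 7.

The results also apply to arbitrary range queries on $n\ge2$ positions. With $k=n$, all middles are empty and the layered algorithm needs no labels. By Lemma 9, the inputs of Theorem 12 use fewer than $k$ positions. Hence Theorems 7 and 12 hold for range queries with $\alpha(n)$ in place of $\alpha(k)$.

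There are two offline consequences. First, sorting the windows by right margin and running the greedy algorithm approximates $\mathrm{opt}_\cup$ within a factor of 5, in time polynomial in $n$ and the number of windows. This is the size of a smallest OR-circuit for a matrix whose rows are intervals. Second, $\mathrm{opt}=O(\log\alpha(n))\cdot\mathrm{opt}_\cup$ for every family of windows, which limits what commutativity and idempotence can save.

Two questions remain open when only associativity is available. For $k$-sliding inputs, our bounds differ by a factor $O(\log\log\alpha(k))$. For in-order inputs, we do not know whether a constant ratio is possible. Our model also excludes algorithms that use inverses or compare data values.

The comparison with the offline minimum on each input comes from Basin et al. [4], as does the idea of combining reusable pieces from right to left. Our proofs do not rely on their optimality theorem. Further algorithms for one sliding window are described in [10, 14]. For many windows, Arasu and Widom [3] share dyadic intervals. FlatFIT [13] keeps a pointer and a partial aggregate for each position and compresses paths, in the manner of Tarjan [15]. Our greedy algorithm differs from path compression in that it continues with the best position up to $p(s)$, instead of $p(s)$ itself. Theorem 4 is analogous to the dynamic optimality conjectured for greedy binary search trees [8], although it implies nothing about them.

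The worst-case cost of semigroup range queries is well understood. Yao [17] and Alon and Schieber [2] give inverse-Ackermann trade-offs, and our function `basic` is a variant of their constructions. Chazelle and Rosenberg [7] prove a matching offline lower bound, which Kulikov et al. [9] carry over to dense linear operators. Combined with (1), the constructions give a ratio of $O(\alpha(n))$. We know of no better earlier guarantee relative to the optimum of each input, online or offline. The worst-case lower bounds say nothing about this ratio, since they do not provide inputs that are cheap offline. Berendsohn [5] obtains universally optimal semigroup sums in trees under edge deletions. There the tree is fixed, but the worst case is taken over the operation sequences. A factor $\log\alpha$ appears in Pettie's upper bound for the split-findmin problem [12], in a comparison model.

Several of our tools have precedents. Lemma 5 resembles the charging of substrings to rules in grammar compression [6]. The double recursion defining $\mathcal N(i,j)$ is of the kind used in [7] and for the augmented trees of Alon et al. [1]. Bit reversal and a tree over the rounds come from the lower bounds of Wilber [16] and of Pătraşcu and Demaine [11].
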